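\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\smin}{\sigma_{\min}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Conditioning limits for sparse energy function approximations of Stokes-type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy functions of nonlinear control systems can be approximated by polynomials whose degree $k$ coefficients solve Kronecker-structured linear systems. For Stokes-type differential-algebraic equations, Adjerid and Borggaard gave a sparse augmented form of these systems that is made invertible by deleting redundant constraints. We determine what this deletion costs and how much of the cost can be avoided. On a two- or three-dimensional staggered grid of width $h$ with one open side, their matrix has condition number at least of order $h^{-k}/|\log h|^{k-1}$, for each fixed $k$ and every choice that their formulation permits. When $1/h$ is even, a local orthogonal change of variables leads to a sparse constraint block of the same size with condition number $O(\sqrt{k}\,h^{-1})$. No constraint block with a bounded number of nonzeros per column has a lower order in $h$. Under a uniform ellipticity hypothesis, the new augmented matrix is conditioned within a factor $O(\sqrt{k})$ of the dense projected matrix. We also exhibit constraints for which every nonredundant selection is exponentially ill-conditioned in $k$. For any sparse full-rank constraint $A_{12}$, we construct a sparse block of the same size with condition number at most $4k^{3/2}\kappa(A_{12})^3$.
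\end{abstract}

\section{Introduction}

Energy functions measure the cost of steering and observing a nonlinear system, and their gradients provide feedback laws. Consider the Stokes-type differential-algebraic equation (DAE)
\begin{equation}\label{eq:dae}
\begin{split}
E_{11}\dot x_1&=A_{11}x_1+A_{12}x_2+N(x_1\otimes x_1)+B_1u,\\
0&=A_{12}^\top x_1,\qquad y=C_1x_1,
\end{split}
\end{equation}
where $E_{11}$ is invertible and $A_{12}\in\mathbb{R}^{n_1\times n_2}$ has rank $n_2$, with $1\le n_2<n_1$. For $\eta>0$, the future energy of a state is the least value of $\frac12\int_0^\infty\|y\|^2+\eta^{-1}\|u\|^2\,{\rm d}t$ over controls that steer it to the origin. For $\eta=0$, one sets $u\equiv0$ and omits the control term. We are concerned with the linear systems that determine the coefficients in the expansion
\begin{equation*}
\mathcal{E}(x_1)\approx\frac12\sum_{k\ge2}\hat w_k^\top(E_{11}x_1)^{\otimes k}.
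\end{equation*}

Such expansions go back to Al'brekht~\cite{albrekht}, and Kronecker products have made them computable for ordinary differential equations of considerable size~\cite{kramer}. Breiten, Kunisch and Pfeiffer~\cite{breiten} used them for the Navier--Stokes equations. More recently, Corbin and Kramer~\cite{corbin} treated large sparse models with an invertible mass matrix by computing the higher-degree terms in a reduced space. The constraint in (\ref{eq:dae}) can be removed by a projection~\cite{hss}, but the projected matrices are generally dense. Adjerid and Borggaard~\cite{ab} avoid this by imposing the constraint on each of the $k$ modes of $\hat w_k$. These conditions are linearly dependent, so they select an independent subset and prove that the resulting augmented matrix, of order $2n_1^k-(n_1-n_2)^k$, is invertible.

Matrices of this size call for iterative methods, and therefore for a quantitative form of invertibility. Classical saddle-point estimates~\cite{brezzi,rw,bgl} take the smallest singular value of the constraint block as given. We are not aware of an earlier estimate of this value for the block in~\cite{ab}, or of a lower bound for its possible replacements.

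This paper provides both. We first determine the smallest singular value of that block to within a factor $\sqrt k$, for every $A_{12}$. On a staggered grid of width $h$ with one open side, the best selection allowed in~\cite{ab} gives the block a condition number $h^{-k+o(1)}$ for fixed $k$. We then show that, among all blocks with a bounded number of nonzeros per column, the best order is exactly $h^{-1}$ (with $1/h$ even for the upper bound). For flow linearized at rest with $\eta=0$, this lowers the condition number of the whole matrix from at least $h^{-k+o(1)}$ to $O(\sqrt k\,h^{-2})$, while its order drops to $n_1^k$. The improvement is strict from $k=3$, the first degree at which the system is used. Finally, we show for general constraints that deleting equations cannot always prevent exponential growth in $k$, whereas sparse linear combinations of them can.

Several of our tools have precedents. The grid estimate uses the poor quality of spanning tree preconditioners, which Miller and Richter~\cite{mr} established for the square mesh. We prove the version that we need, with an open side and in both dimensions, as Lemma~\ref{lem:tree}. Our first construction applies the Hodge--Dirac operator of a tensor product of complexes; cf.~\cite{bl,ls}. Tensor products of saddle-point operators also occur in stochastic moment equations~\cite{bbn}. The loss of robustness caused by removing redundant checks has a counterpart in coding theory~\cite{ltc}.

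\section{Background}

All norms are Euclidean unless indicated, and $\|x\|_S^2=x^\top Sx$. For a nonzero matrix $M$, we write $\smin(M)$ for its smallest \emph{nonzero} singular value and $\kappa(M)=\|M\|/\smin(M)$. We abbreviate
\begin{equation*}
G=A_{12},\qquad \beta=\smin(G),\qquad V=\ker G^\top .
\end{equation*}

\subsection{Overview of the monolithic sparse formulation}

Following~\cite{ab}, define
\begin{align*}
\cL_k^E(A)&=\sum_{i=1}^kE^{\otimes(i-1)}\otimes A\otimes E^{\otimes(k-i)},\\
\cM_k^B(A)&=\begin{bmatrix}A\otimes I^{\otimes(k-1)}&B\otimes A\otimes I^{\otimes(k-2)}&\cdots&B^{\otimes(k-1)}\otimes A\end{bmatrix},
\end{align*}
where a missing superscript means $I=I_{n_1}$. For $k\ge3$, the coefficient $\hat w_k$ is obtained, before symmetrization, from
\begin{equation}\label{eq:projected}
\hat w_k\in V^{\otimes k},\qquad L\hat w_k-b\perp V^{\otimes k},\qquad L=\cL_k^{E_{11}^\top}(A_c^\top).
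\end{equation}
Here $A_c=A_{11}-\eta B_1B_1^\top\widehat W_2E_{11}$, the matrix $\widehat W_2$ solves a projected Riccati equation, and $b$ depends on the coefficients of lower degree. Let the columns of $\Theta$ be an orthonormal basis of $V$. The projected matrix is $L_V=(\Theta^{\otimes k})^\top L\Theta^{\otimes k}$. We assume throughout that it is invertible, as it is when the linearized closed loop is asymptotically stable.

\begin{definition}
A \emph{constraint block} of degree $k$ is a matrix $M$ with $\ker M^\top=V^{\otimes k}$. It is \emph{nonredundant} if it has full column rank, that is, if it has $n_1^k-(n_1-n_2)^k$ columns.
\end{definition}

For a nonredundant block, (\ref{eq:projected}) is equivalent to
\begin{equation}\label{eq:augmented}
K(M)\begin{pmatrix}\hat w_k\\ \Omega\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix},\qquad
K(M)=\begin{pmatrix}L&M\\M^\top&0\end{pmatrix}.
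\end{equation}
Thus $K(M)$ is invertible, and the leading block of its inverse is $\Theta^{\otimes k}L_V^{-1}(\Theta^{\otimes k})^\top$. Since $K(M)$ contains $L$ and $M$ and maps $(0,\gamma)$ to $(M\gamma,0)$, we have
\begin{equation}\label{eq:basic}
\kappa(K(\theta M))\ge\max\{\kappa(M),\kappa(L_V)\}\qquad\text{for every }\theta>0.
\end{equation}

Split the columns of $I_{n_1}$ into $J\in\mathbb{R}^{n_1\times n_2}$ and $\tI\in\mathbb{R}^{n_1\times(n_1-n_2)}$. We call $\tI$ \emph{admissible} if $G_1=J^\top G$ is invertible. The formulation in \cite[Th.~3]{ab} is (\ref{eq:augmented}) with $M=\cM_k^{\tI}(G)$ and $\tI$ admissible. This nonredundant block is obtained by deleting columns from $\cM_k(G)$. Since $\cM_k(G)\cM_k(G)^\top=\cL_k(GG^\top)$, the block before deletion satisfies
\begin{equation}\label{eq:redundant}
\kappa(\cM_k(G))\le\sqrt k\,\kappa(G),
\end{equation}
but for $k\ge2$ it gives a singular matrix of order $n_1^k+kn_2n_1^{k-1}$.

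\subsection{The staggered grid}\label{sec:grid}

Our model constraint is incompressibility on the marker-and-cell grid~\cite{hw} in dimension $d\in\{2,3\}$, with $m=1/h\ge2$ cells per side. One side is open and the others are walls. Let $\Gamma$ be the graph whose vertices are the cells $\xi\in\{1,\dots,m\}^d$ and an exterior vertex $*$. Its edges join neighboring cells, and join $*$ to each cell with $\xi_1=1$. Velocities are indexed by edges and pressures by cells, so $n_2=m^d$ and $n_1\le dm^d$. After omitting a factor $1/h$, the vector $Gp$ lists the differences of $p$ along the edges, with $p(*)=0$.

The matrix $G^\top G$ is a Kronecker sum of path Laplacians, the first of which has one Dirichlet end. Hence
\begin{equation}\label{eq:gridbeta}
\frac1m\le\beta=2\sin\frac{\pi}{4m+2}\le\frac2m,\qquad 1\le\|G\|\le4 .
\end{equation}
A choice of $\tI$ is admissible exactly when the edges in $J$ form a spanning tree of $\Gamma$. By a \emph{line} we mean the straight path from $*$ to a cell with $\xi_1=m$. The $m^{d-1}$ lines form one such tree.

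\section{Lower Bounds for Sparse Formulations}

The effect of the deletion in~\cite{ab} is governed by the number
\begin{equation*}
\tau=\min\{\|\tI^\top v\| : v\in V,\ \|v\|=1\},
\end{equation*}
which lies in $(0,1]$ when $\tI$ is admissible. All of our theorems are proved in the appendix.

\begin{theorem}\label{thm:exact}
Let $k\ge1$, let $\tI$ be admissible, and put $M=\cM_k^{\tI}(G)$. Then
\begin{equation*}
\frac{\beta\tau^{k-1}}{\sqrt k}\le\smin(M)\le\beta\tau^{k-1},\qquad
\frac{\kappa(G)}{\tau^{k-1}}\le\kappa(M)\le\frac{k\,\kappa(G)}{\tau^{k-1}} .
\end{equation*}
Moreover, $\kappa(M\Delta)\ge\tau^{1-k}$ for every invertible $\Delta=\diag(\Delta_1,\dots,\Delta_k)$ partitioned according to the $k$ column blocks of $M$.
\end{theorem}

\begin{theorem}\label{thm:grid}
There is an absolute constant $c>0$ such that, on the staggered grid, every admissible $\tI$, every $k\ge1$ and every $\theta>0$ satisfy
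\begin{equation*}
\kappa\big(K(\theta\cM_k^{\tI}(G))\big)\ \ge\ \kappa\big(\cM_k^{\tI}(G)\big)\ \ge\ \frac m2\Big(\frac{c\,m}{\log m}\Big)^{k-1}.
\end{equation*}
For the tree of lines, $\kappa(\cM_k^{\tI}(G))\le k(4m)^k$.
\end{theorem}

\begin{remark}
The sensitivity reaches the coefficient itself and is not confined to $\Omega$. By Theorem~\ref{thm:exact}, a residual of norm $\epsilon$ in the second equation of (\ref{eq:augmented}) can move $\hat w_k$ by $\epsilon/(\beta\tau^{k-1})$ or more. Also, the matrices $\Delta_i$ may be dense. Exact pressure solves within each group of multipliers therefore leave the factor $\tau^{1-k}$ in place.
\end{remark}

In view of (\ref{eq:redundant}), one might look for a better deletion that does not have Kronecker form. The next result shows that there need not be one. Its constraints equate unknowns in groups, as happens when subdomains are glued together or when an incompressible fluid moves along pipes.

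\begin{theorem}\label{thm:deletion}
Let $G$ be the vertex--edge incidence matrix of a forest in which each tree has $q\ge2$ vertices. Every nonredundant constraint block $M$ whose columns are scalar multiples of columns of $\cM_k(G)$ satisfies
\begin{equation*}
\kappa(M)\ge\sqrt{(q^k-1)/2}.
\end{equation*}
For $q=2$, this holds even though $\kappa(G)=1$.
\end{theorem}

Our last lower bound allows arbitrary linear combinations of the constraints and any amount of redundancy.

\begin{theorem}\label{thm:sparse}
On the staggered grid, every constraint block $M$ of degree $k\ge1$ with at most $s$ nonzeros in each column satisfies $\kappa(M)\ge m/(3s^{3/2})$.
\end{theorem}

\section{Well-Conditioned Sparse Formulations}

\subsection{A formulation of optimal order on the grid}

Suppose that $n_2=2r$. We say that $G$ is in \emph{split form} if
\begin{equation}\label{eq:split}
G=\begin{pmatrix}R_1&R_2\\0&F\end{pmatrix},\qquad R_1\in\mathbb{R}^{r\times r},\quad F\in\mathbb{R}^{(n_1-r)\times r}.
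\end{equation}
On the staggered grid with $m$ even, this form is reached locally. Color the cells red and black as on a checkerboard, and list the red cells first. The $r$ red columns of $G$ have disjoint supports of size at most $2d$. One Householder reflection on each support, together with a permutation, gives an orthogonal $Q$ for which $Q^\top G$ is in split form. The matrix $Q$ has at most $2d$ nonzeros per row and column, and $F$ has at most $4d^2$. We use $Q^\top x_1$ as the state and multiply the first equation of (\ref{eq:dae}) by $Q^\top$. This increases the numbers of nonzeros in (\ref{eq:dae}) by at most a constant factor, and it preserves the singular values of $G$ and $L_V$.

Given (\ref{eq:split}), define
\begin{equation*}
\Sigma=\begin{pmatrix}-I_r&0\\0&I_{n_1-r}\end{pmatrix},\qquad
D=\begin{pmatrix}0&F^\top\\F&0\end{pmatrix},\qquad
\cD_k=\sum_{i=1}^k\Sigma^{\otimes(i-1)}\otimes D\otimes I^{\otimes(k-i)} .
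\end{equation*}
Let $P_+$ and $P_-$ collect the columns of $I^{\otimes k}$ on which the diagonal matrix $\Sigma^{\otimes k}$ equals $+1$ and $-1$, respectively.

\begin{theorem}\label{thm:dirac}
If $G$ is in split form, then
\begin{equation*}
M_k^\star=\begin{bmatrix}\|G\|P_-&\cD_kP_-\end{bmatrix}
\end{equation*}
is a nonredundant constraint block with all singular values in $[\beta,\sqrt k\,\|G\|]$. If $F$ has at most $s$ nonzeros per row and column, then $M_k^\star$ has at most $ks$. For every $\theta>0$, the solution of (\ref{eq:projected}) is $\hat w_k=P_+w_+$, where
\begin{equation}\label{eq:reduced}
\begin{pmatrix}P_+^\top LP_+&\theta P_+^\top\cD_kP_-\\ \theta P_-^\top\cD_kP_+&0\end{pmatrix}
\begin{pmatrix}w_+\\ \gamma\end{pmatrix}=\begin{pmatrix}P_+^\top b\\0\end{pmatrix}.
\end{equation}
This matrix is invertible, has order $n_1^k$, and has condition number at most $\kappa(K(\theta M_k^\star))$.
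\end{theorem}

\begin{remark}
On the grid with $m$ even, $\kappa(M_k^\star)\le4\sqrt k\,m$. In the original variables the block is $Q^{\otimes k}M_k^\star$, whose number of nonzeros per column is bounded independently of $m$. Hence Theorems~\ref{thm:sparse} and~\ref{thm:dirac} have the same order in $m$ for every fixed $k$.
\end{remark}

\begin{remark}
An arbitrary $G$ can be put in split form by appending $n_2$ states that are constrained to vanish, which replaces $G$ by $\diag(\|G\|I_{n_2},G)$. Then (\ref{eq:reduced}) has order $(n_1+n_2)^k$ and needs no change of variables.
\end{remark}

To estimate the whole matrix on the grid, we need $A_c$ to behave like a second-order elliptic operator.

\smallskip
\noindent\textbf{Hypothesis 1:} We have $E_{11}=I$, and there are constants $\omega\ge0$ and $\Lambda\ge1$, independent of $m$, such that $A_\omega=\omega I-A_c^\top$ and its symmetric part $S$ have the following properties.
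\begin{enumerate}
\item $I\preceq S\preceq\Lambda m^2I$, and $|y^\top A_\omega x|\le\Lambda\|x\|_S\|y\|_S$ for all $x$ and $y$.
\item There are unit vectors $v_0,v_1\in V$ with $v_0^\top Sv_0\le\Lambda$ and $|v_1^\top A_cv_1|\ge m^2/\Lambda$.
\end{enumerate}

\begin{theorem}\label{thm:whole}
Consider the staggered grid with $m$ even, and assume Hypothesis~1. There is a constant $C$, depending only on $\omega$ and $\Lambda$, such that for every $k\ge1$,
\begin{equation*}
\frac{m^2}{C}\le\kappa(L_V)\le\kappa\big(K(km^2M_k^\star)\big)\le C\sqrt k\,\kappa(L_V).
\end{equation*}
\end{theorem}

By (\ref{eq:basic}), no nonredundant block in (\ref{eq:augmented}), sparse or dense, improves on this by more than the factor $C\sqrt k$.

\begin{remark}
Let $\Delta_h$ be the usual symmetric vector Laplacian on the grid with no-slip walls, and put $\|x\|_{1,h}^2=x^\top(I-\Delta_h)x$. Hypothesis~1 holds for all large $m$ if $E_{11}=I$ and $A_c=\nu\Delta_h+C_h$, where $\nu>0$ and $c_0$ are fixed and
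\begin{equation*}
|y^\top C_hx|\le c_0\big(\|x\|_{1,h}\|y\|+\|x\|\|y\|_{1,h}\big).
\end{equation*}
This allows convection and a uniformly bounded feedback term. Indeed, for large $\omega$, Young's inequality makes $\|\cdot\|_S$ uniformly equivalent to $\|\cdot\|_{1,h}$. For $v_0$, normalize the discrete curl of a fixed smooth compactly supported potential. For $v_1$, take the circulation through four adjacent interior cells. If $A_{11}=\nu\Delta_h$ and $\eta=0$, the discrete Poincar\'e inequality also gives $\kappa(L_V)=O(m^2)$ uniformly in $k$. In that case (\ref{eq:reduced}), with $\theta=km^2$, has condition number $O(\sqrt k\,m^2)$.
\end{remark}

\subsection{A formulation for arbitrary constraints}

Exponential growth in $k$ can be removed for every $G$, without changing the variables or the size of the system. We add one term to each of the blocks used in~\cite{ab}.

\begin{theorem}\label{thm:general}
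Let $J,\tI$ be any splitting of the columns of $I_{n_1}$ into groups of $n_2$ and $n_1-n_2$, admissible or not. Put $\lambda=2\sqrt k\,\|G\|/\beta^2$, and let $M_k^\sharp$ have the column blocks
\begin{equation}\label{eq:sharp}
\tI^{\otimes(i-1)}\otimes\Big(G\otimes I^{\otimes(k-i)}+\lambda J\otimes\cL_{k-i}(GG^\top)\Big),\qquad i=1,\dots,k,
\end{equation}
where $\cL_0=0$. Then $M_k^\sharp$ is a nonredundant constraint block with
\begin{equation*}
\smin(M_k^\sharp)\ge\beta/\sqrt3,\qquad\kappa(M_k^\sharp)\le4k^{3/2}\kappa(G)^3 .
\end{equation*}
If $G$ has at most $s$ nonzeros per row and column, then $M_k^\sharp$ has at most $ks^2$ nonzeros per column.
\end{theorem}

\section{Examples}

\subsection{The constraints tested by Adjerid and Borggaard}

The scalar example in~\cite{ab} has $G=(1,1)^\top$. After a change of sign, this is the case $q=2$ of Theorem~\ref{thm:deletion}. Every nonredundant selection has condition number at least $\sqrt{(2^k-1)/2}$, while $\kappa(M_k^\sharp)\le4k^{3/2}$. Their large computation, for the Fisher equation, has $G=e_1$. Then $\tau=1$ and $\cM_k^{\tI}(G)$ has orthonormal columns, so the loss described here does not occur in that experiment.

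\subsection{A two-dimensional grid}

For $d=2$ and the tree of lines, $G_1^\top G_1$ is the first term of the Kronecker sum $G^\top G$. Lemma~\ref{lem:norms} and the eigenvalues of the path Laplacians give
\begin{equation*}
\tau^{-2}=1+\frac4{\beta^2}\cos^2\frac{\pi}{2m},\qquad
\|G\|^2=4\cos^2\frac{\pi}{2m+1}+4\cos^2\frac{\pi}{2m}.
\end{equation*}
We take $m=22$, so that $n_1=946$ is close to the largest size tested in~\cite{ab}. Then $n_2=484$, $\kappa(G)\approx40.4$ and $\tau^{-1}\approx28.6$. Table~\ref{tab:grid} evaluates the bounds of Theorems~\ref{thm:exact} and~\ref{thm:dirac}. Its entries come from these formulas and not from simulations.

\begin{table}[ht]
\centering
\caption{\label{tab:grid}Bounds for the $22\times22$ grid and the tree of lines.}
\begin{tabular}{|c|c|c|c|}
\hline
$k$&$\kappa(\cM_k^{\tI}(G))$&$\kappa(M_k^\star)$&Order of (\ref{eq:augmented}) / order of (\ref{eq:reduced})\\
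\hline\hline
3&$\ge3.3\times10^4$&$\le71$&1.88\\ \hline
4&$\ge9.4\times10^5$&$\le81$&1.94\\ \hline
5&$\ge2.7\times10^7$&$\le91$&1.97\\ \hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}

On the staggered grid, the constraint block of~\cite{ab} loses one power of $h$ for each polynomial degree, up to logarithms, however $\tI$ is chosen. For fixed degree and even $1/h$, the best order available to a sparse block is $h^{-1}$. It is attained without redundancy and leads to a smaller linear system. For arbitrary constraints, sparse combinations give polynomial growth in the degree, which deletion alone cannot always achieve.

Our lower bounds concern Euclidean condition numbers. They are not lower bounds on Krylov iteration counts, and they do not exclude preconditioners that couple the groups of multipliers. We do not know whether the exponent $3$ in Theorem~\ref{thm:general} can be lowered for all sparse constraints, or whether Theorem~\ref{thm:grid} extends to deletions that lack Kronecker form.

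\section{Appendix: proofs of the theorems}

We begin with three lemmas. The first collects standard facts about the fundamental null-space basis; cf.~\cite{bgl}.

\begin{lemma}\label{lem:norms}
Let $\tI$ be admissible, and set $W=\tI^\top GG_1^{-1}$, $Z=\tI-JW^\top$ and $H=G_1^{-1}J^\top$. Then
\begin{equation}\label{eq:dual}
HG=I,\qquad H\tI=0,\qquad Z^\top G=0,\qquad Z^\top\tI=I,
\end{equation}
and $\|Z\|=\|GG_1^{-1}\|=1/\tau$, $\|H\|\le1/(\beta\tau)$.
\end{lemma}

\begin{proof}
The identities follow by multiplication. They show that $Z$ is the inverse of the restriction of $\tI^\top$ to $V$, so $\|Z\|=1/\tau$. Since $GG_1^{-1}=J+\tI W$, both $\|Z\|^2$ and $\|GG_1^{-1}\|^2$ equal $1+\|W\|^2$. Finally, $\beta\|H\|\le\|GH\|=1/\tau$.
\end{proof}

\begin{lemma}\label{lem:tree}
There is an absolute $c>0$ such that every admissible $\tI$ on the staggered grid has $\tau^{-1}\ge cm/\log m$.
\end{lemma}

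\begin{proof}
Let $T$ be the spanning tree given by $J$. For a function $p$ on the vertices, let $e_\Gamma(p)$ and $e_T(p)$ be the sums of its squared differences over the edges of $\Gamma$ and of $T$. Both are unchanged when we subtract $p(*)$, so Lemma~\ref{lem:norms} gives
\begin{equation}\label{eq:support}
e_\Gamma(p)\le\tau^{-2}e_T(p).
\end{equation}
Put $a=\lfloor(m-1)/2\rfloor$, $q=\lceil d\log_2m\rceil$ and $\ell=\lfloor(a-1)/(2q)\rfloor$. Since $\tau\le1$, it is enough to prove that $\tau^{-2}\ge\ell^2/2$ when $\ell\ge1$.

The path in $T$ from a cell with $\xi_1=m$ to $*$ contains a cell $o$ with $o_1=a+1$. Define $\rho(\xi)=\min\{\|\xi-o\|_\infty,a\}$ and $\rho(*)=a$. Then $\rho$ changes by at most one along each edge of $\Gamma$, and it equals $a$ at both ends of this path.

For $1\le z<a$, the set $\{\rho=z\}$ is connected in $\Gamma$. Indeed, it is the union of the boxes $\{\xi_i=o_i\pm z,\ \|\xi-o\|_\infty\le z\}$ within the grid. Since $2z<m$, at least one box is nonempty for each $i$. Any two nonempty boxes with different $i$ intersect.

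Root $T$ at $o$, and count each vertex among its own descendants. The depth of a vertex is at least its value of $\rho$. For $0\le j\le q$, put $t_j=1+j\ell$ and $a_j=a-j\ell$, so that $t_q\le a_q$. Let $U_j$ be the set of vertices at depth $t_j$ that have a descendant with $\rho\ge a_j$. The two directions along the path give $|U_0|\ge2$. For $j<q$, every vertex of $U_j$ has a descendant in $U_{j+1}$, so the sizes are nondecreasing. As $|U_q|\le m^d\le2^q$, we can fix $j<q$ with $|U_{j+1}|\le2|U_j|$.

Assign independent uniform signs $\epsilon_u$ to the vertices $u$ at depth $t_j$. Mark the edges between depths $t_j$ and $t_{j+1}$ on the paths from $o$ to $U_{j+1}$. Starting with $p(o)=0$, let $p$ increase by $\epsilon_u$ along each marked edge below $u$ and remain constant along all other tree edges. Then
\begin{equation*}
e_T(p)\le\ell|U_{j+1}|\le2\ell|U_j|.
\end{equation*}
If $\rho(\xi)\ge a_{j+1}$, then $p(\xi)=\ell\epsilon_{u(\xi)}$, where $u(\xi)$ is the ancestor of $\xi$ at depth $t_j$.

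Let $a_{j+1}\le z<a_j$. Each $u\in U_j$ has $\rho(u)\le t_j\le z$ and a descendant with $\rho>z$. It therefore has a descendant with $\rho=z$. Thus $u(\cdot)$ takes at least $|U_j|$ values on the connected set $\{\rho=z\}$, and it changes across at least $|U_j|-1\ge|U_j|/2$ edges of that set. Each of these edges contributes $2\ell^2$ to the expectation of $e_\Gamma(p)$. Summing over the $\ell$ values of $z$ shows that this expectation is at least $\ell^3|U_j|$. Now (\ref{eq:support}) gives $\tau^{-2}\ge\ell^2/2$.
\end{proof}

\begin{lemma}\label{lem:flow}
On the staggered grid, let $\cF$ be a set of at most $s<m$ edges. There is a vector $y$ with $G^\top y=\mathbf 1$ and $|y_e|\le s$ for all $e\in\cF$, where $\mathbf 1$ is the vector of ones.
\end{lemma}

\begin{proof}
Call a vertex free if some path from it to $*$ avoids $\cF$. At least one of the $m^{d-1}>s$ lines avoids $\cF$. If a layer $\{\xi_1=z\}$ contains no edge of $\cF$, all of its cells can reach that line and are free. Hence at most $s$ cells on any line are not free.

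From each cell, follow its line toward $*$ up to the first free vertex, and continue to $*$ along a path that avoids $\cF$. Let $y$ be the sum of the unit flows along these routes, directed from $*$ to the cells. Then $G^\top y=\mathbf 1$. An edge of $\cF$ is used only if it lies on a line, and then only by cells of that line that are not free.
\end{proof}

We can now prove the theorems in the order in which they were stated.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $z=M\gamma$ with $\gamma=(\gamma_1,\dots,\gamma_k)$. By (\ref{eq:dual}),
\begin{equation}\label{eq:recover}
\gamma_i=\big((Z^\top)^{\otimes(i-1)}\otimes H\otimes I^{\otimes(k-i)}\big)z\quad(i<k),\qquad
\gamma_k=\big((Z^\top)^{\otimes(k-1)}\otimes G^\dagger\big)z .
\end{equation}
Here the earlier blocks are removed by $Z^\top G=0$ and the later blocks by $H\tI=0$. Lemma~\ref{lem:norms} and $\tau\le1$ give $\|\gamma_i\|\le\tau^{1-k}\|z\|/\beta$ for every $i$. This proves the lower bound on $\smin(M)$.

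Choose unit vectors $v$ and $u$ with $\|Z^\top v\|=1/\tau$, $u\in\col(G)$ and $\|G^\dagger u\|=1/\beta$. The unit vector $z=v^{\otimes(k-1)}\otimes u$ is orthogonal to $V^{\otimes k}$, so it lies in $\col(M)$. For this $z$, (\ref{eq:recover}) gives $\|\gamma_k\|=\tau^{1-k}/\beta$, which proves the upper bound. Each column block of $M$ has norm $\|G\|$, so $\|G\|\le\|M\|\le\sqrt k\,\|G\|$. The bounds on $\kappa(M)$ follow.

Let $\Pi$ be the coordinate projector onto the last block of $\gamma$. It commutes with $\Delta$, so $(M\Delta)\Pi(M\Delta)^\dagger=M\Pi M^\dagger$. The left side has norm at most $\kappa(M\Delta)$. The right side maps the same $z$ to $(\tI Z^\top v)^{\otimes(k-1)}\otimes u$, which has norm $\tau^{1-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
The lower bounds follow from (\ref{eq:basic}), (\ref{eq:gridbeta}), Theorem~\ref{thm:exact} and Lemma~\ref{lem:tree}. For the tree of lines, $G_1^\top G_1$ is the first term of the Kronecker sum $G^\top G$, so $\smin(G_1)=\beta$. Hence $\tau^{-1}=\|GG_1^{-1}\|\le\kappa(G)\le4m$, and Theorem~\ref{thm:exact} gives the upper bound.
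\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deletion}]
The matrix $\cM_k(G)$ is the incidence matrix of the $k$th Cartesian power of the forest, and each component of that graph has $q^k$ vertices. A basis chosen from its columns consists of a spanning tree of each component. Thus $MM^\top$ is a weighted Laplacian of these trees, with positive weights.

Fix one of the trees and a centroid of it. Removing the centroid leaves components $C_i$ of sizes $a_i\le q^k/2$, with $\sum_ia_i=q^k-1$. Let $\alpha_i$ be the weight of the edge from the centroid to $C_i$. The diagonal entry at the centroid gives $\|M\|^2\ge\sum_i\alpha_i$.

Let $f_i$ be the indicator of $C_i$ minus its mean over the tree, extended by zero to the other trees. Then $f_i\perp\ker M^\top$, $\|M^\top f_i\|^2=\alpha_i$ and $\|f_i\|^2=a_i(1-a_i/q^k)\ge a_i/2$. Therefore $\alpha_i\ge\smin(M)^2a_i/2$, and summing over $i$ proves the bound. For $q=2$, we have $G^\top G=2I$.
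\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We may assume that $s<m$, since $\kappa(M)\ge1$. Let $g=Gp$ with $p(\xi)=\sum_{j=1}^{\xi_1}(m-j+1)$. This flow has magnitudes $m,m-1,\dots,1$ along each line and vanishes on the other edges. Hence
\begin{equation*}
G^\top g=\mathbf 1,\qquad\|g\|^2\ge m^{d+2}/3\ge m^2n_1/9 .
\end{equation*}
Fix a unit vector $v\in V$ and put $w=v^{\otimes(k-1)}\otimes g$. Then $w\perp V^{\otimes k}$, so $\|M^\top w\|\ge\smin(M)\|g\|$.

Index the rows of $M$ by tuples of edges $\mathbf e=(e_1,\dots,e_k)$. For the $j$th column $M_j$, let $\cF_j$ be the set of last indices $e_k$ of its nonzero entries, and take $y_j$ from Lemma~\ref{lem:flow}. Since $g-y_j\in V$, we have $M_j^\top w=M_j^\top(v^{\otimes(k-1)}\otimes y_j)$. This is a sum of at most $s$ terms, so the Cauchy--Schwarz inequality gives
\begin{equation*}
(M_j^\top w)^2\le s^3\sum_{\mathbf e}M_{\mathbf ej}^2\,v_{e_1}^2\cdots v_{e_{k-1}}^2 .
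\end{equation*}
Every row of $M$ has norm at most $\|M\|$. Summing over $j$ therefore gives $\|M^\top w\|^2\le s^3\|M\|^2n_1$. Comparing the two estimates proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dirac}]
Since $G$ has full column rank, $R_1$ is invertible. We have $\|F\|\le\|G\|$, and applying $G$ to $(-R_1^{-1}R_2y,\,y)$ gives $\|Fy\|\ge\beta\|y\|$. It follows that
\begin{equation*}
\ker D=\{0\}\oplus\ker F^\top=V,
\end{equation*}
and that the nonzero eigenvalues of $D^2$ lie in $[\beta^2,\|G\|^2]$.

Because $\Sigma D=-D\Sigma$ and $\Sigma^2=I$, distinct terms of $\cD_k$ anticommute. Hence $\cD_k^2=\cL_k(D^2)$. The symmetric matrix $\cD_k$ therefore has kernel $V^{\otimes k}$, and the nonzero eigenvalues of $\cD_k^2$ lie in $[\beta^2,k\|G\|^2]$. Also, $\cD_k$ anticommutes with $\Sigma^{\otimes k}$, so it maps $\col(P_\pm)$ into $\col(P_\mp)$. This gives
\begin{equation*}
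(M_k^\star)^\top M_k^\star=\diag\big(\|G\|^2I,\ P_-^\top\cD_k^2P_-\big).
\end{equation*}
Since $\Sigma$ is the identity on $V$, we have $V^{\otimes k}\subset\col(P_+)$. Thus $\col(P_-)\perp\ker\cD_k$, which proves full column rank and the bounds on the singular values.

Next, $(M_k^\star)^\top w=0$ means that $w\in\col(P_+)$ and $P_-^\top\cD_kw=0$. For such $w$ we have $\cD_kw\in\col(P_-)$, so $\cD_kw=0$. Conversely, every $w\in V^{\otimes k}$ satisfies both conditions. Hence $M_k^\star$ is a constraint block. The sparsity bound follows because $\cD_k$ has $k$ terms and the two column blocks of $M_k^\star$ occupy different rows.

Finally, write the unknowns of $K(\theta M_k^\star)$ as $w=P_+w_++P_-w_-$ and $\Omega=(\gamma',\gamma)$. The rows belonging to $\gamma'$ read $\theta\|G\|w_-=0$ when their right side vanishes. The rows belonging to $(w_+,\gamma)$ do not involve $\gamma'$, and with $w_-=0$ they give the matrix in (\ref{eq:reduced}). That matrix is therefore a submatrix of $K(\theta M_k^\star)$, and the corresponding submatrix of $K(\theta M_k^\star)^{-1}$ is its inverse. This proves the remaining claims.
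\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}]
Hypothesis~1 is invariant under the orthogonal change of variables. We write $\lesssim$ for inequalities with constants that depend only on $\omega$ and $\Lambda$. Put $M=km^2M_k^\star$ and $K=K(M)$. Theorem~\ref{thm:dirac}, (\ref{eq:gridbeta}) and $\|A_c\|\le\omega+\Lambda^2m^2$ give
\begin{equation}\label{eq:scales}
\smin(M)\ge km,\qquad\|K\|\lesssim k^{3/2}m^2 .
\end{equation}
Let $\cA=\cL_k(A_\omega)=k\omega I-L$, with symmetric part $\cS=\cL_k(S)$. Applying Hypothesis~1 in each mode, followed by the Cauchy--Schwarz inequality over the modes, gives
\begin{equation*}
kI\preceq\cS\preceq k\Lambda m^2I,\qquad|y^\top\cA x|\le\Lambda\|x\|_\cS\|y\|_\cS .
\end{equation*}

We first apply the usual saddle-point argument~\cite{brezzi} to $K_0=K-k\omega\Pi$, where $\Pi=\diag(I,0)$. Suppose that $-\cA w+M\gamma=f$ and $M^\top w=g$, with $\|f\|,\|g\|\le1$. Write $w=w_0+w_1$ with $w_0\in V^{\otimes k}$ and $w_1\in\col(M)$. Then $\|w_1\|\le1/(km)$, so $\|w_1\|_\cS\lesssim k^{-1/2}$. Multiplying the first equation by $w_0^\top$ gives $\|w_0\|_\cS\le k^{-1/2}+\Lambda\|w_1\|_\cS$. Consequently,
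\begin{equation*}
\|w\|_\cS\lesssim k^{-1/2},\qquad\|w\|\lesssim\frac1k,\qquad\|\cA w\|\lesssim m,\qquad\|\gamma\|\le\frac{1+\|\cA w\|}{km}\lesssim\frac1k .
\end{equation*}
Thus $K_0$ is invertible and $\|K_0^{-1}\|\lesssim1/k$. Two applications of the resolvent identity give
\begin{equation*}
K^{-1}=K_0^{-1}-k\omega K_0^{-1}\Pi K_0^{-1}+k^2\omega^2K_0^{-1}(\Pi K^{-1}\Pi)K_0^{-1}.
\end{equation*}
Since $\|\Pi K^{-1}\Pi\|=\|L_V^{-1}\|$, we obtain
\begin{equation}\label{eq:inverse}
\|K^{-1}\|\lesssim1/k+\|L_V^{-1}\| .
\end{equation}

It remains to estimate $L_V$. Testing with $v_1^{\otimes k}$ gives $\|L_V\|\ge km^2/\Lambda$. Now let $f=v_0^{\otimes k}$. Since $\cS$ is positive definite, there is an $x\in V^{\otimes k}$ with $y^\top\cA x=y^\top f$ for all $y\in V^{\otimes k}$. The choices $y=f$ and $y=x$ give $1\le\Lambda\sqrt{k\Lambda}\,\|x\|_\cS$ and $\|x\|_\cS^2\le\|x\|$. Hence $\|x\|\ge1/(k\Lambda^3)$. It follows that $\smin(k\omega I-L_V)\le k\Lambda^3$, and so $1/k\lesssim\|L_V^{-1}\|$.

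These two estimates give $m^2\lesssim km^2\|L_V^{-1}\|\lesssim\kappa(L_V)$. With (\ref{eq:scales}) and (\ref{eq:inverse}), they also give
\begin{equation*}
\kappa(K)\lesssim k^{3/2}m^2\|L_V^{-1}\|\lesssim\sqrt k\,\kappa(L_V).
\end{equation*}
The middle inequality of the theorem is (\ref{eq:basic}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\mu=\sqrt k\,\|G\|$, so that $\lambda\beta^2=2\mu$. For $1\le j\le k$, define $M_j$ by (\ref{eq:sharp}) with $j$ in place of $k$, keeping $\lambda$ fixed. Let $N_j=\cM_j^{\tI}(G)$ and $J_j=\cM_j^{\tI}(J)$. Then $\|N_j\|\le\mu$, and $[\,J_j\ \ \tI^{\otimes j}\,]$ is a permutation matrix. The definition gives
\begin{equation}\label{eq:recursion}
M_j=N_j+\lambda J_jH_j,\qquad
M_{j+1}=\begin{bmatrix}M_j\otimes I+\lambda J_j\otimes GG^\top&\ \tI^{\otimes j}\otimes G\end{bmatrix},
\end{equation}
where $H_j$ is block diagonal, with $i$th block equal to the Kronecker product of an identity matrix and $\cL_{j-i}(GG^\top)$. In particular, $H_j\succeq0$.

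We show by induction that $\|M_j\gamma\|\ge\beta\|\gamma\|/\sqrt3$ for all $\gamma$. This holds for $M_1=G$. Apply a singular value decomposition of $G$ in the last mode of (\ref{eq:recursion}). It shows that $M_{j+1}$ is orthogonally equivalent to the direct sum of $n_1-n_2$ copies of $M_j$ and the square matrices
\begin{equation*}
\begin{bmatrix}M_j+\lambda\sigma^2J_j&\ \sigma\tI^{\otimes j}\end{bmatrix},
\end{equation*}
one for each singular value $\sigma\ge\beta$ of $G$. Multiplying such a matrix by $[\,J_j\ \ \tI^{\otimes j}\,]^\top$ turns it into
\begin{equation*}
\begin{pmatrix}X&0\\Y&\sigma I\end{pmatrix},\qquad
X=J_j^\top N_j+\lambda H_j+\lambda\sigma^2I,\qquad Y=(\tI^{\otimes j})^\top N_j .
\end{equation*}
Since $H_j\succeq0$, we have $x^\top Xx\ge(\lambda\beta^2-\mu)\|x\|^2=\mu\|x\|^2$. Therefore $\|X^{-1}\|\le1/\mu\le1/\beta$ and $\|YX^{-1}\|\le1$. The inverse of the block matrix has the three blocks $X^{-1}$, $-\sigma^{-1}YX^{-1}$ and $\sigma^{-1}I$ and one zero block, so its norm is at most $\sqrt3/\beta$. This completes the induction.

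Thus $M_k^\sharp=M_k$ has $n_1^k-(n_1-n_2)^k$ independent columns. Every term of (\ref{eq:sharp}) has a factor whose range lies in $\col(G)$, so these columns are orthogonal to $V^{\otimes k}$. By a dimension count, $M_k^\sharp$ is a nonredundant constraint block. Moreover,
\begin{equation*}
\|M_k^\sharp\|\le\mu+\lambda(k-1)\|G\|^2\le2k^{3/2}\|G\|\kappa(G)^2,
\end{equation*}
which gives the bound on $\kappa(M_k^\sharp)$ because $2\sqrt3<4$. Finally, a column of (\ref{eq:sharp}) has at most $s+(k-1)s^2\le ks^2$ nonzeros.
\end{proof}

\end{document}
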